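# Sharp conditions for optimal threshold scheduling of correlated sources with energy harvesting

Claude

*Autonomous unpublished manuscript*

**Abstract.** An energy-harvesting scheduler serves several sensor–estimator pairs over a unicast network that carries one packet per slot. For independent, radially symmetric and unimodal sources, Vasconcelos, Gagrani, Nayyar and Mitra proved that it is globally optimal to send the largest observation when it exceeds a threshold and to estimate the others by their means. We keep the sources i.i.d. in time but allow dependence across sensors. For a class of finite-variance laws that includes all nondegenerate Gaussian laws, this design is optimal for every horizon, battery and harvesting law if and only if the communication cost is at least a critical value. For two scalar Gaussian sources, we determine in closed form when the critical value is zero. It is zero for all variances if the correlation satisfies $|\rho|\le(\pi^2-4)/(\pi^2+4)\approx0.423$, and this constant is sharp. For equal variances we also find the optimal design below the critical value, provided that the battery level is known to the estimators or is replenished in every slot. For $N$ scalar Gaussian sources with variances at most one, the critical value is zero for large $N$ whenever the smallest covariance eigenvalue is at least $(\frac12+o(1))\ln\ln N/\ln N$. The constant $\frac12$ is also sharp.

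## I. Introduction

Sensors that share a wireless network often monitor the same plant, room or patient, so their measurements are correlated. When only one packet can be delivered per slot, a scheduler must choose whose measurement to send. If it runs on harvested energy, it must also decide whether to send anything. An estimator that receives nothing can still learn from the silence, which makes the joint design a non-convex team problem.

Vasconcelos, Gagrani, Nayyar and Mitra [1] solved this problem for mutually independent sources with radially symmetric, unimodal densities. Their scheduler sends the observation farthest from its mean if that distance exceeds a threshold, and their estimators output the mean after a silence. We call this design the *centered profile*. They left open the case of sources that are correlated across sensors and independent in time.

That case is the subject of this article. The centered profile turns out to remain exactly optimal under substantial correlation, but not under all correlation, and we locate the boundary.

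### A. Related literature

For one sensor, jointly optimal strategies were obtained by Lipsa and Martins [2] and, with energy harvesting, by Nayyar et al. [3]. Molin and Hirche [4] studied the bias that an estimator should apply after a silence. The one-shot unicast problem was treated in [5], and [1] extended its optimality result to the sequential setting. The key step in [1] applies a rearrangement inequality to one source at a time, and it relies on independence.

The closest work on dependent sources is by Vasconcelos and Mitra. In [6] they consider the one-shot unicast problem with an arbitrary joint density and no communication cost. They write the objective as a difference of convex functions and compute locally optimal solutions, without a guarantee of global optimality. In [7] they prove person-by-person optimality results for Gaussian pairs in a different model, where one estimator sees every packet. We know of no earlier characterization of global optimality of the centered profile for correlated sources.

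The expansion of information sets and the reduction to a finite-dimensional problem in Section IV come from [1]. We also use Anderson's inequality [8] and, in Appendix C, a standard sign-change argument from total positivity [9]. What is new is the global analysis of the finite-dimensional problem.

### B. Contributions

- For centrally peaked sources (Definition 1), we show that one critical cost decides whether the centered profile is optimal in all configurations. This contains the main theorem of [1] and requires neither independence nor radial symmetry.
- For two scalar Gaussian sources, we give a closed-form necessary and sufficient condition for the critical cost to vanish.
- For such a pair with equal variances, we compute the critical cost. Below it, we find optimal strategies when the battery level is known or is replenished in every slot.
- For $N$ scalar Gaussian sources, we find the asymptotically sharp worst-case boundary in terms of $N$, the communication cost and the smallest covariance eigenvalue.

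### C. Organization

Section II formulates the problem and Section III states the results. The dynamic program is derived in Section IV and solved in Section V. Sections VI–VIII contain examples, extensions and conclusions. The Gaussian inequalities are proved in the appendices.

### D. Notation

We write $x^+=\max\{x,0\}$ and $x^-=(-x)^+$. The indicator function is $\mathbb I$, and $\mathbb E[W;A]=\mathbb E[W\,\mathbb I(A)]$. The letter $G$ denotes a standard normal variable, with density $\phi$ and distribution function $\Phi$. Ties in $\arg\max$ go to the smallest index.

## II. Problem statement

### A. Basic definitions

At time $t\in\{1,\dots,T\}$, sensor $i\in\{1,\dots,N\}$ observes $X_{i,t}\in\mathbb R^{n_i}$. The vectors $\mathbf X_t=(X_{1,t},\dots,X_{N,t})$ are i.i.d. copies of $\mathbf X=(X_1,\dots,X_N)$, whose components may be dependent. We assume $\mathbb E\|\mathbf X\|^2<\infty$ and, after a translation, $\mathbb E\mathbf X=0$.

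The scheduler chooses $U_t\in\{0,\dots,N\}$, where $0$ means no transmission. Its battery has integer capacity $B\ge1$ and evolves as
$$E_1=B,\qquad E_{t+1}=\min\{E_t-\mathbb I(U_t\ne0)+Z_t,\;B\}.$$
It must choose $U_t=0$ when $E_t=0$. The harvests $Z_t\in\mathbb Z_{\ge0}$ are i.i.d. with law $p_Z$ and are independent of the sources. We call $(T,B,p_Z)$ a *configuration*.

Estimator $i$ receives $Y_{i,t}=X_{i,t}$ if $U_t=i$, and $Y_{i,t}=\varnothing$ otherwise.

### B. Information and strategies

A strategy profile consists of measurable maps
$$U_t=f_t(\mathbf X_{1:t},E_{1:t},\mathbf Y_{1:t-1}),\qquad \hat X_{i,t}=g_{i,t}(Y_{i,1:t}).$$

### C. Cost

Each transmission costs $c\ge0$, and
$$\mathcal J=\sum_{t=1}^T\mathbb E\Big[\sum_{i=1}^N\|X_{i,t}-\hat X_{i,t}\|^2+c\,\mathbb I(U_t\ne0)\Big].$$

**Problem 1.** Minimize $\mathcal J$ over all strategy profiles.

**Problem 2.** Minimize $\mathcal J$ when each $g_{i,t}$ may also depend on $E_{1:t}$.

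Problem 1 is the problem of [1] without independence across sensors.

### D. Signaling

An extreme case shows what correlation changes. Let $T=1$, $c=0$ and $X_1=X_2=G$. If both estimators output $0$ after a silence, the cost is $1$.

Now let their default outputs be $\sqrt{2/\pi}$ and $-\sqrt{2/\pi}$, and send the packet to the estimator whose default has the wrong sign. Silence then reveals the sign of $G$ to the other estimator, and the cost falls to $1-2/\pi$.

## III. Main results

**Definition 1.** The vector $\mathbf X$ is *centrally peaked* if, for all $\mathbf a=(a_1,\dots,a_N)$ and $r\ge0$,
$$\mathbb P\big(\max_i\|X_i-a_i\|\le r\big)\le\mathbb P\big(\max_i\|X_i\|\le r\big).$$

By Anderson's inequality (Appendix A), this holds whenever $\mathbf X$ has an even density with convex superlevel sets. In particular, it holds for every nondegenerate Gaussian law. The property is preserved when independent groups of sensors are combined, because the probabilities factor.

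**Definition 2.** For $\kappa\ge0$, the *one-stage cost* is
$$\mathcal L_\kappa(\mathbf a)=\mathbb E\Big[\|\mathbf X-\mathbf a\|^2-\big(\max_i\|X_i-a_i\|^2-\kappa\big)^+\Big].$$
The *critical cost* is $\kappa^\star=\inf\{\kappa\ge0:\ 0\text{ minimizes }\mathcal L_\kappa\}$, with $\inf\emptyset=\infty$.

**Definition 3.** Set $\mathcal V_{T+1}=0$. For $t=T,\dots,1$, let $\mathcal C_t(e)=\mathbb E\,\mathcal V_{t+1}(\min\{e+Z_t,B\})$ and $\mathcal V_t(0)=\mathcal C_t(0)+\mathbb E\|\mathbf X\|^2$. For $e\ge1$, choose *offsets* $\mathbf a_t(e)$ and set
$$\kappa_t(e)=c+\mathcal C_t(e-1)-\mathcal C_t(e),\qquad \mathcal V_t(e)=\mathcal C_t(e)+\mathcal L_{\kappa_t(e)}(\mathbf a_t(e)).\tag{1}$$
Put $\mathbf a_t(0)=0$. The associated *threshold profile* uses, for $e\ge1$,
$$f_t(\mathbf x,e)=\begin{cases}0,&\max_i\|x_i-a_{i,t}(e)\|^2\le\kappa_t(e),\\ \arg\max_i\|x_i-a_{i,t}(e)\|,&\text{otherwise.}\end{cases}$$
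Estimator $i$ outputs the packet if it receives one, and $a_{i,t}(E_t)$ otherwise. The *centered profile* is the one in which all offsets are zero. It is the profile of [1], with the same thresholds.

**Theorem 1.** Let $\mathbf X$ be centrally peaked.

(a) If $c\ge\kappa^\star$, the centered profile is globally optimal for Problems 1 and 2 in every configuration.

(b) If $c<\kappa^\star$, it is strictly suboptimal for Problem 1 in every configuration with $Z_t\ge1$ almost surely.

(c) If the sensors form mutually independent, centrally peaked groups, then $\kappa^\star$ is at most the largest critical cost of a group. A group of one sensor has critical cost zero.

Parts (a) and (c), with groups of size one, give Theorem 1 of [1] and extend it to anisotropic sources. The next three theorems evaluate $\kappa^\star$ for dependent Gaussian sources. Let
$$\rho^\star=\frac{\pi^2-4}{\pi^2+4}\approx0.4232.$$

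**Theorem 2.** Let $N=2$, and let $X_1,X_2$ be scalar and jointly Gaussian, with variances $\sigma_1^2,\sigma_2^2>0$ and correlation $\rho\in(-1,1)$. Define $\gamma\in(0,\pi/2]$ by
$$\cot\gamma=\frac{|\sigma_1^2-\sigma_2^2|}{2\sigma_1\sigma_2\sqrt{1-\rho^2}}.$$
Then $\kappa^\star=0$ if and only if
$$\frac{\rho^2}{1-\rho^2}\le\mathcal R(\gamma):=\frac{(\gamma^2-\sin^2\gamma)\big((\pi-\gamma)^2-\sin^2\gamma\big)}{\pi^2\sin^4\gamma}.\tag{2}$$
Hence (2) is necessary and sufficient for the centered profile to be globally optimal for all $c\ge0$ and all configurations.

Whatever the variances, (2) holds if $|\rho|\le\rho^\star$ and fails if $|\rho|\ge1/2$. For equal variances it is equivalent to $|\rho|\le\rho^\star$.

For a pair, let $\sigma_S^2$ and $\sigma_D^2$ denote the variances of $X_1+X_2$ and $X_1-X_2$. A pair with equal variances reduces to the following case by scaling and a change of sign.

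**Theorem 3.** In Theorem 2, let $\sigma_1=\sigma_2=1$ and $\rho^\star<\rho<1$, and put $M=\max\{|X_1|,|X_2|\}$. Then $\kappa^\star$ is the unique solution of
$$\mathbb E\big[\,|X_1-X_2|\,M;\ M^2>\kappa\,\big]=2(1-\rho).\tag{3}$$
For $0\le\kappa<\kappa^\star$, the minimizers of $\mathcal L_\kappa$ are exactly $\pm\frac12\sigma_Dv_\kappa\,(1,-1)$. Here $v_\kappa$ is the unique positive root $v$ of
$$\int_0^\infty k_\kappa(\sigma_Dx)\,\phi(x)\sinh(vx)\,dx=0,\tag{4}$$
where $k_\kappa(s)=\sigma_S\phi(y)-s\Phi(y)$ and $y=(2\sqrt\kappa-s)^+/\sigma_S$.

Use either minimizer as the offset in (1) when $\kappa_t(e)<\kappa^\star$, and use zero otherwise. The resulting profile is globally optimal for Problem 2 in every configuration. It is globally optimal for Problem 1 when $Z_t\ge1$ almost surely.

For $N\ge2$ and $0<\varepsilon\le1$, let $\mathbb G(N,\varepsilon)$ be the set of laws $\mathcal N(0,\Sigma)$ of $N$ scalar sources with $\Sigma_{ii}\le1$ and $\Sigma\succeq\varepsilon I$.

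**Theorem 4.** Every law in $\mathbb G(N,\varepsilon)$ satisfies $\kappa^\star\le\big(1+\sqrt{2\ln(256/\varepsilon)}\big)^2$. Moreover, for each $\eta\in(0,1)$ there is $\varepsilon_0>0$ such that the following hold for all $\varepsilon\le\varepsilon_0$, $N\ge2$ and $c\ge0$.

(a) If $\max\{c,\,2\varepsilon\ln N\}\ge(1+\eta)\ln(1/\varepsilon)$, then $c\ge\kappa^\star$ for every law in $\mathbb G(N,\varepsilon)$.

(b) If $\max\{c,\,2\varepsilon\ln N\}\le(1-\eta)\ln(1/\varepsilon)$, then $c<\kappa^\star$ for some law in $\mathbb G(N,\varepsilon)$ with unit variances.

In particular, take $c=0$ and $\varepsilon=\alpha\ln\ln N/\ln N$ with $\alpha>0$ fixed and $N$ large. Then $\kappa^\star=0$ throughout $\mathbb G(N,\varepsilon)$ if $\alpha>1/2$, and this fails if $\alpha<1/2$.

## IV. Information structures and dynamic program

As in [1], we bound the optimal cost from below by giving the estimators more information. We include a direct proof to show that this step does not need independence across sensors.

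**Lemma 1.** For every $\kappa\ge0$, the function $\mathcal L_\kappa$ attains its minimum. If the offsets in (1) are all zero, or if each minimizes $\mathcal L_{\kappa_t(e)}$, then $\kappa_t(e)\ge c$.

*Proof.* The one-stage cost can be written as
$$\mathcal L_\kappa(\mathbf a)=\mathbb E\min_{0\le j\le N}\Big\{\sum_{i\ne j}\|X_i-a_i\|^2+\kappa\,\mathbb I(j\ne0)\Big\},\tag{5}$$
and the threshold rule attains the inner minimum.

Take a minimizing sequence along which each block $a_i$ either converges or tends to infinity in norm. If all blocks converge, continuity gives a minimizer. If block $j$ diverges, Fatou's lemma and $\mathbb E\mathbf X=0$ show that the infimum is at least $\kappa+\sum_{i\ne j}\mathbb E\|X_i\|^2\ge\mathcal L_\kappa(0)$. In that case $0$ is a minimizer.

For the second claim, suppose that $\mathcal V_{t+1}$ is nonincreasing. Then so is $\mathcal C_t$, and hence $\kappa_t(e)\ge c$. For $e\ge1$, the value $\mathcal V_t(e)$ is the minimum over the permitted offsets of
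$$\mathbb E\min_j\Big\{\sum_{i\ne j}\|X_i-a_i\|^2+c\,\mathbb I(j\neq0)+\mathcal C_t\big(e-\mathbb I(j\ne0)\big)\Big\}.$$
This is nonincreasing in $e$. Taking $\mathbf a=0$ and $j=0$ gives $\mathcal V_t(1)\le\mathcal V_t(0)$. Backward induction completes the proof. ∎

**Lemma 2.** For either choice of offsets in Lemma 1, the threshold profile has cost $\mathcal V_1(B)$. With minimizing offsets, it is globally optimal for Problem 2.

*Proof.* Use minimizing offsets in (1), and fix any profile for Problem 2. Let $H_t=(\mathbf X_{1:t-1},Z_{1:t-1})$. Let $A_{i,t}$ be the output that estimator $i$ would produce if $Y_{i,t}=\varnothing$. Both $E_t$ and $\mathbf A_t$ are functions of $H_t$, and $U_t$ is a function of $(H_t,\mathbf X_t)$. The variables $H_t$, $\mathbf X_t$ and $Z_t$ are independent.

Let $J_t$ be the cost incurred at time $t$. On $\{E_t=e\}$ with $e\ge1$, equation (5) gives
$$\begin{aligned}\mathbb E[J_t+\mathcal V_{t+1}(E_{t+1})\mid H_t]&\ge\mathcal C_t(e)+\mathbb E\Big[\sum_{i\ne U_t}\|X_{i,t}-A_{i,t}\|^2+\kappa_t(e)\mathbb I(U_t\ne0)\,\Big|\,H_t\Big]\\&\ge\mathcal C_t(e)+\mathcal L_{\kappa_t(e)}(\mathbf A_t)\ \ge\ \mathcal V_t(e).\end{aligned}$$
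On $\{E_t=0\}$, the left side equals $\mathcal V_t(0)+\|\mathbf A_t\|^2$. Taking expectations and summing over $t$ yields $\mathcal J\ge\mathcal V_1(B)$.

For a threshold profile and its own functions $\mathcal V_t$, every step above is an equality. ∎

## V. Solving the dynamic program

Correlation prevents us from symmetrizing one source at a time. We compare different values of $\kappa$ instead: a nonzero offset becomes less attractive as transmissions become more expensive.

**Lemma 3.** If $\mathbf X$ is centrally peaked, then $0$ minimizes $\mathcal L_\kappa$ if and only if $\kappa\ge\kappa^\star$.

*Proof.* With $M_{\mathbf a}=\max_i\|X_i-a_i\|$,
$$\mathcal L_\kappa(\mathbf a)-\mathcal L_\kappa(0)=\|\mathbf a\|^2-\int_\kappa^\infty\big[\mathbb P(M_{\mathbf a}^2>s)-\mathbb P(M_0^2>s)\big]\,ds.$$
The integrand is integrable, and it is nonnegative by Definition 1. So the left side is continuous and nondecreasing in $\kappa$, for each $\mathbf a$. ∎

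*Proof of Theorem 1.* (a) By Lemma 1, the centered recursion has $\kappa_t(e)\ge c\ge\kappa^\star$. By Lemma 3 its zero offsets are minimizing, so Lemma 2 gives optimality for Problem 2. Its estimators ignore the battery level, so the profile is also feasible, and hence optimal, for Problem 1.

(b) Here $E_t=B$ and $\kappa_t(B)=c$ for all $t$, so the centered profile costs $T\mathcal L_c(0)$. A constant offset minimizing $\mathcal L_c$ is feasible in Problem 1 and costs $T\min\mathcal L_c<T\mathcal L_c(0)$.

(c) Let $I$ be a group, with one-stage cost $\mathcal L^I$. Put $K=\max\{\kappa,\max_{j\notin I}\|X_j-a_j\|^2\}$, which is independent of the sources in $I$. We have
$$(M_{\mathbf a}^2-\kappa)^+=\big(\max_{i\in I}\|X_i-a_i\|^2-K\big)^++K-\kappa.$$
Replacing $\mathbf a_I$ by zero therefore lowers $\mathcal L_\kappa$ by $\mathbb E[\mathcal L^I_K(\mathbf a_I)-\mathcal L^I_K(0)]$. By Lemma 3, this is nonnegative once $\kappa$ is at least the critical cost of $I$. Apply this to each group in turn. Finally, a single sensor has $\mathcal L_0\equiv0$. ∎

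The optimality claims in Theorems 2 and 3 now follow from Theorem 1 and Lemma 2, once the minimizers of $\mathcal L_\kappa$ are known. For Problem 1 in Theorem 3, note that $Z_t\ge1$ makes $E_t$ constant. The statements about $\mathcal L_\kappa$ and $\kappa^\star$ in Theorems 2, 3 and 4 are proved in Appendices B, C and D.

## VI. Illustrative examples

**Example 1 (A strongly correlated pair).** Take unit variances, $\rho=0.8$, $c=0$ and $Z_t\equiv1$. Equation (4) reduces to $v=3\sqrt{2/\pi}\,(2\Phi(v)-1)$, so $v_0\approx2.35$. The optimal defaults are approximately $(0.74,-0.74)$. The cost per slot is about $0.424$, against $0.618$ for the centered profile.

**Example 2 (Equicorrelated sources).** Take $N$ standard Gaussian sources with a common correlation $\rho\in(\rho^\star,1)$. For $N=2$ we have $\kappa^\star>0$. However, the smallest covariance eigenvalue is $1-\rho$ for every $N$. By Theorem 4, once $N$ is large enough the centered profile is exactly optimal for all $c$ and all configurations.

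## VII. Extensions

### A. Heavy-tailed sources

Criterion (2) also applies to $\mathbf X=V\mathbf X'$, where $\mathbf X'$ is a Gaussian pair as in Theorem 2 and $V>0$ is independent of it with $\mathbb EV^2<\infty$. This includes bivariate Student laws with finite variance.

Indeed, conditioning on $V$ shows that $\mathbf X$ is centrally peaked. It also gives $\mathcal L_0(\mathbf a)-\mathcal L_0(0)=\mathbb E[V^2\mathcal D(\mathbf a/V)]$, where $\mathcal D$ is the same difference for $\mathbf X'$. If (2) holds, then $\mathcal D\ge0$.

If (2) fails, Appendix B gives a direction $\mathbf a$ with $\lim_{s\to0}\mathcal D(s\mathbf a)/s^2<0$. The function $\mathcal D$ is smooth, even and of quadratic growth, and it vanishes at $0$, so $|\mathcal D(\mathbf a)|\le C\|\mathbf a\|^2$. By dominated convergence, the mixture has the same negative limit.

### B. Unequal weights

Positive weights $w_i$ on the squared errors amount to replacing $X_i$ by $\sqrt{w_i}X_i$. This leaves correlations unchanged. For a scalar Gaussian pair with $|\rho|\le\rho^\star$, the rescaled centered profile is therefore optimal for all weights.

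## VIII. Conclusions

For centrally peaked sources that are i.i.d. in time, the design of [1] is optimal in all configurations exactly when $c\ge\kappa^\star$. We determined when $\kappa^\star=0$ for every nondegenerate scalar Gaussian pair, and found the asymptotic worst-case boundary for $N$ scalar Gaussian sources.

Two questions remain open here. We have not computed the positive values of $\kappa^\star$ for unequal variances. We also have not solved Problem 1 in general when $c<\kappa^\star$ and the battery level fluctuates, since the offsets that solve Problem 2 then use information the estimators lack.

## Appendix A. Auxiliary results

**Anderson's inequality [8].** Let $W$ have an even density on $\mathbb R^n$ with convex superlevel sets, and let $\mathbb K=-\mathbb K$ be convex. Then $\mathbb P(W-a\in\mathbb K)\le\mathbb P(W\in\mathbb K)$ for every $a$.

We use the standard bounds $\mathbb P(|G|>x)\le\mathrm e^{-x^2/2}$ for $x\ge0$, and $(\mathbb E|G|^r)^{1/r}\le\sqrt r$ for $r\ge2$.

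Let $m(u)=\mathbb E|G+u|$, so that $m(0)=\sqrt{2/\pi}$, $m'=2\Phi-1$ and $m''=2\phi$.

**Lemma 4.** For $u>0$, we have $m(u)m'(u)<u$. Consequently $m(u)^2\le2/\pi+u^2$.

*Proof.* The function $g(u)=u-m(u)m'(u)$ vanishes at $0$ and tends to $0$ at infinity. Its second derivative is $2\phi\cdot(um-3m')$. Since $m$ is increasing and $m'$ is concave on $(0,\infty)$, the ratio $um/m'$ increases from $1$ to $\infty$.

Thus $g$ is strictly concave on some interval $(0,u_0)$ and strictly convex afterwards. Convexity and the limit at infinity give $g>0$ on $[u_0,\infty)$. Concavity then gives $g>0$ on $(0,u_0)$. Integrating proves the second claim. ∎

## Appendix B. Proof of Theorem 2

We show that (2) is the second-order condition for $0$ to minimize $\mathcal L_0$, and then that this local condition implies the global one.

After relabeling and changing the sign of $X_2$ if necessary, assume $\sigma_1\ge\sigma_2$ and $\rho\ge0$. Put
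$$S=\frac{X_1+X_2}{\sigma_S},\quad D=\frac{X_1-X_2}{\sigma_D},\quad u=-\frac{a_1+a_2}{\sigma_S},\quad v=-\frac{a_1-a_2}{\sigma_D},\quad\lambda=\frac{\sigma_S}{\sigma_D}\ge1.\tag{6}$$
Then $S$ and $D$ are standard normal with correlation $\cos\gamma$, and
$$(\lambda+\lambda^{-1})^2=4+\frac{4\rho^2\sin^2\gamma}{1-\rho^2}.\tag{7}$$
Define
$$\mathcal A(u,v)=\mathbb E|(S+u)(D+v)|,\quad \mathcal B(u,v)=\mathbb E\big[((S+u)(D+v))^-\big],\quad \mathcal Q(u,v)=\frac{(v-\lambda u)^2}{4\lambda}.$$
We have $\mathcal A=uv+\cos\gamma+2\mathcal B$ and $\min\{x^2,y^2\}=\frac12(x^2+y^2-|x^2-y^2|)$. Hence
$$\begin{aligned}\frac{\mathcal L_0(\mathbf a)-\mathcal L_0(0)}{\sigma_S\sigma_D}&=\frac{\lambda u^2+v^2/\lambda}{4}-\frac{\mathcal A(u,v)-\mathcal A(0,0)}2\\&=\mathcal Q(u,v)-\mathcal B(u,v)+\mathcal B(0,0).\end{aligned}\tag{8}$$

### A. A Poisson series

Let $(R,\omega)$ be the polar coordinates of a standard Gaussian vector in the plane. We may take $S=R\sin(\frac\gamma2-\omega)$ and $D=-R\sin(\frac\gamma2+\omega)$. Then
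$$(SD)^-=R^2w(\omega)^+,\qquad w(\omega)=\tfrac12(\cos2\omega-\cos\gamma).$$
Parametrize the shift by $z\ge0$ and an angle $\xi$:
$$u=z\cos(\xi+\tfrac\gamma2),\qquad v=z\cos(\xi-\tfrac\gamma2).$$
This translates the planar vector by a distance $z$ in the direction $-\pi/2-\xi$. The likelihood ratio is $\exp(-zR\sin(\omega+\xi)-z^2/2)$. Expand it and use $\mathbb ER^{2k+2}=2^{k+1}(k+1)!$. The odd terms vanish, and with $\theta=z^2/2$ we obtain
$$\mathcal B=\sum_{k\ge0}\mathrm e^{-\theta}\frac{\theta^k}{k!}\,b_k,\qquad b_k=\frac{2\alpha_k}\pi\int_{-\gamma/2}^{\gamma/2}w(\omega)\sin^{2k}(\omega+\xi)\,d\omega,\tag{9}$$
where $\alpha_k=4^kk!(k+1)!/(2k)!$.

**For fixed $z$, $\mathcal B$ is nondecreasing in $\xi\in[0,\pi/2]$.** Indeed, on its interval $w$ is a positive mixture of indicators of intervals $[-s,s]$ with $s\le\pi/4$. The $\xi$-derivative of $\int_{-s}^s\sin^{2k}(\omega+\xi)\,d\omega$ is nonnegative because $\sin^2(\xi+s)-\sin^2(\xi-s)=\sin2\xi\sin2s\ge0$.

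### B. The local condition

With integrals over $[-\gamma/2,\gamma/2]$, let
$$w_0=\int w=\frac{\sin\gamma-\gamma\cos\gamma}2,\qquad w_1=\int w\cos2\omega=\frac{\gamma-\sin\gamma\cos\gamma}4.$$
These satisfy
$$\pi/4\le w_1/w_0\le1.\tag{10}$$
The upper bound is clear. For the lower bound, $\cos2\omega$ is a probability density on $(-\pi/4,\pi/4)$, under which the mean of $\cos2\omega$ is $\pi/4$. Reweighting by $w^+/\cos2\omega$, a nondecreasing function of $\cos2\omega$, cannot lower this mean.

By (9), $\mathcal B(u,v)-\mathcal B(0,0)=q(u,v)+O(z^4)$, where
$$q=\theta(b_1-b_0)=\frac{z^2}\pi(w_0-2w_1\cos2\xi)=\frac{(u^2+v^2)\sin\gamma-2\gamma uv}{2\pi}.\tag{11}$$
So $0$ can minimize $\mathcal L_0$ only if
$$\mathcal Q\ge q\quad\text{on }\mathbb R^2.\tag{12}$$
The quadratic form $4(\mathcal Q-q)$ equals
$$\Big(\lambda-\frac{2\sin\gamma}\pi\Big)u^2+\Big(\frac1\lambda-\frac{2\sin\gamma}\pi\Big)v^2-2\Big(1-\frac{2\gamma}\pi\Big)uv.$$
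Its first coefficient is positive. Thus (12) holds exactly when the determinant is nonnegative, that is, when
$$\tfrac\pi2(\lambda+\lambda^{-1})\sin\gamma\le\sin^2\gamma+\gamma(\pi-\gamma).$$
Squaring and using (7) gives (2). This proves necessity.

### C. A global bound in the middle directions

**Lemma 5.** If $\pi/8\le\xi\le3\pi/8$ and $\xi+\gamma/2\le\pi/2$, then $\mathcal B(u,v)-\mathcal B(0,0)\le q(u,v)^+$ for all $z\ge0$.

*Proof.* We compute the second differences of $b_k$. Let $n=k+1$ and $F(s)=\sin^{2k+3}s\,\cos s$. Differentiating and using $\alpha_{k+1}/\alpha_k=(2k+4)/(2k+1)$ gives
$$\alpha_k\sin^{2k}s-2\alpha_{k+1}\sin^{2k+2}s+\alpha_{k+2}\sin^{2k+4}s=\frac{\alpha_k\,(F'''+4F')(s)}{(2k+1)(2k+2)(2k+3)}.$$
Therefore $b_{k+2}-2b_{k+1}+b_k$ has the sign of
$$h(n)=\int_{-\gamma/2}^{\gamma/2}w(\omega)\,(F'''+4F')(\omega+\xi)\,d\omega.$$

Put $x=\xi+\gamma/2$ and $y=\xi-\gamma/2$. We have $w''+4w=-2\cos\gamma$, $w(\pm\gamma/2)=0$ and $w'(\pm\gamma/2)=\mp\sin\gamma$. Integration by parts leaves only boundary terms:
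$$\begin{aligned}h(n)&=\sin\gamma\,[F'(x)+F'(y)]-2\cos\gamma\,[F(x)-F(y)]\\&=2n\sin\gamma\,(\sin^{2n}x\cos^2x+\sin^{2n}y\cos^2y)-\sin2\xi\,(\sin^{2n}x-\sin^{2n}y).\end{aligned}$$
In particular, $h(1)=\sin^3\gamma\cos4\xi\le0$.

Let $\mu=\ln(\sin^2x/\sin^2y)\in(0,\infty]$. Then
$$\frac{h(n)}{\sin^{2n}x-\sin^{2n}y}=2\sin\gamma\Big[n\cos^2x+(\cos^2x+\cos^2y)\frac n{\mathrm e^{\mu n}-1}\Big]-\sin2\xi.$$
The right side is convex in $n>0$, because $s/(\mathrm e^s-1)$ is convex. So the integers $n\ge1$ with $h(n)\le0$ form an initial interval. The increments $d_k=b_{k+1}-b_k$ are therefore nonincreasing up to some index, possibly infinite, and nondecreasing afterwards.

Suppose that $d_k>d_0^+$ for some $k$. Then $d_j\ge d_k>0$ for all $j\ge k$, and (9) gives $\liminf_{z\to\infty}\mathcal B/z^2>0$. But the definition of $\mathcal B$ gives $\mathcal B/z^2\to(\cos x\cos y)^-=0$, a contradiction.

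Hence $b_k-b_0\le k\,d_0^+$ for all $k$. Substituting in (9) proves the lemma. ∎

### D. Sufficiency

Assume (12). We must show that (8) is nonnegative.

It is enough to consider $0\le u\le v$. To see this, note that $\mathcal A(u,v)=\mathcal A(v,u)=\mathcal A(-u,-v)$. For $u,v\ge0$, symmetrizing under $(S,D)\mapsto(-S,-D)$ gives
$$\mathcal A(u,v)-\mathcal A(u,-v)=2\,\mathbb E[\chi_u(S)\chi_v(D)],\qquad\chi_u(s)=\operatorname{sgn}(s)\min\{|s|,u\}.$$
This is nonnegative, since $\cos\gamma\ge0$ makes $\mathbb E[\chi_u(S)\mid D]$ odd and nondecreasing in $D$. As $\lambda\ge1$, taking absolute values and then ordering the coordinates cannot increase the first expression in (8).

The region $0\le u\le v$ corresponds to $0\le\xi\le\pi/2-\gamma/2$. We split it into three cases.

*Case 1: $\xi\le\pi/8$.* At $\xi=\pi/8$, (10) and (11) give $q\le0$, because $\sqrt2\,\pi/4>1$. Lemma 5 and monotonicity in $\xi$ give $\mathcal B-\mathcal B(0,0)\le0\le\mathcal Q$.

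*Case 2: $\pi/8\le\xi\le3\pi/8$.* Lemma 5 and (12) give $\mathcal B-\mathcal B(0,0)\le q^+\le\mathcal Q$.

*Case 3: $\xi>3\pi/8$.* This forces $\gamma<\pi/4$. Define $\xi_0\in[0,\pi/2)$ by $\tan\xi_0=\frac{\lambda-1}{\lambda+1}\cot\frac\gamma2$. Then
$$\mathcal Q=\frac{(1+\lambda)^2}{4\lambda}\,z^2\sin^2\tfrac\gamma2\,(\sin\xi-\tan\xi_0\cos\xi)^2.$$
In the direction $\xi_0$ we have $\mathcal Q=0$, so (12) gives $q\le0$ there. By (10) and (11), $\cos2\xi_0\ge1/2$, that is, $\tan\xi_0\le1/\sqrt3$. Since $\sin\frac{3\pi}8-\frac1{\sqrt3}\cos\frac{3\pi}8=0.7029\ldots$, we get
$$\mathcal Q\ge0.49\,z^2\sin^2\tfrac\gamma2.\tag{13}$$

By monotonicity, $\mathcal B$ is at most its value at $\xi=\pi/2-\gamma/2$. There the shift is $(0,\bar v)$ with $\bar v=z\sin\gamma$, and
$$\mathcal B(0,\bar v)-\mathcal B(0,0)=\tfrac12\mathbb E\big[|S|(\bar v-|D|)^+\big]=\int_0^{\bar v}(\bar v-s)\,\phi(s)\,\mathbb E\big[|S|\,\big|\,D=s\big]\,ds.$$
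By Lemma 4,
$$\mathbb E\big[|S|\,\big|\,D=s\big]^2\le\tfrac2\pi\sin^2\gamma+s^2\cos^2\gamma\le\mathrm e^{s^2-1}.$$
The last inequality is affine in $\sin^2\gamma\in[0,\frac12]$, so it suffices to check the endpoints. They follow from the tangent bounds $\mathrm e^{r-1}\ge r$ and $\mathrm e^{r-1}\ge(r+\ln2)/2$, together with $\ln2>2/\pi$. Consequently
$$\mathcal B-\mathcal B(0,0)\le\frac{\bar v^2}{2\sqrt{2\pi\mathrm e}}\le\sqrt{\frac2{\pi\mathrm e}}\;z^2\sin^2\tfrac\gamma2.$$
Since $\sqrt{2/(\pi\mathrm e)}=0.4839\ldots$, comparison with (13) completes the proof of sufficiency.

### E. The range of the criterion

Put $p=\gamma/\pi$, $r=p(1-p)$ and $\tau=\sum_{j\in\mathbb Z\setminus\{0,1\}}(p-j)^{-2}$. The identity $\pi^2/\sin^2\pi p=\sum_{j\in\mathbb Z}(p-j)^{-2}$ gives
$$\pi^2\mathcal R(\gamma)=(1+p^2\tau)\big(1+(1-p)^2\tau\big)=(1-r\tau)^2+\tau.$$
The function $\tau$ is convex and symmetric about $p=1/2$. It therefore decreases on $(0,1/2]$, starting from $\pi^2/3-1$, while $r$ increases to $1/4$.

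On this range $0<r\tau<1$, so $(1-r\tau)^2+\tau$ is increasing in $\tau$ and decreasing in $r$. Hence $\mathcal R$ decreases strictly from the limit $1/3$ to
$$\mathcal R(\pi/2)=\frac{(\pi^2-4)^2}{16\pi^2}=\frac{\rho^{\star2}}{1-\rho^{\star2}}.$$
The last assertions of Theorem 2 follow. ∎

## Appendix C. Proof of Theorem 3

Use the notation (6). Now $S$ and $D$ are independent. With $M_{u,v}=\frac12(\sigma_S|S+u|+\sigma_D|D+v|)$,
$$\mathcal L_\kappa=2+\tfrac12(\sigma_S^2u^2+\sigma_D^2v^2)-\mathbb E(M_{u,v}^2-\kappa)^+.$$
This function is smooth and even in each variable. By Lemma 1 it has a minimizer, and it suffices to study minimizers with $u,v\ge0$.

### A. Every minimizer has $u=0$

Stationarity in $u$ reads
$$\sigma_Su=\mathbb E[\operatorname{sgn}(S+u)M_{u,v};\ M_{u,v}^2>\kappa].$$
Given $|S+u|$ and $D$, the sign of $S+u$ has nonnegative mean. Removing the indicator therefore cannot decrease the right side. This argument and its counterpart for $v$ give
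$$\lambda u\le m'(u)m(v),\qquad v/\lambda\le m(u)m'(v).$$
If $u,v>0$, the product of these inequalities contradicts Lemma 4. If $u>0=v$, the first gives $\lambda u\le2u/\pi$, which is impossible. Thus $u=0$.

### B. Minimization over $v$

For $s\ge0$ and $y=(2\sqrt\kappa-s)^+/\sigma_S$,
$$\mathbb E\big[\tfrac12(s+\sigma_S|S|);\ s+\sigma_S|S|>2\sqrt\kappa\big]=s(1-\Phi(y))+\sigma_S\phi(y)=s+k_\kappa(s).$$
Hence, on the line $u=0$,
$$\begin{aligned}\partial_v\mathcal L_\kappa&=-\sigma_D\,\mathbb E\big[\operatorname{sgn}(D+v)\,k_\kappa(\sigma_D|D+v|)\big]\\&=-2\sigma_D\mathrm e^{-v^2/2}\int_0^\infty k_\kappa(\sigma_Dx)\phi(x)\sinh(vx)\,dx.\end{aligned}\tag{14}$$

Let $\beta=\phi/\Phi$. We have $-\beta'(y)=1-\operatorname{Var}(G\mid G<y)<1$. So $k_\kappa(s)/\Phi(y)=\sigma_S\beta(y)-s$ decreases strictly in $s$, from a positive value to $-\infty$. Thus $k_\kappa(\sigma_Dx)$ changes sign exactly once, from positive to negative, at some $x_0>0$.

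The ratio $\sinh(vx)/\sinh(vx_0)$ decreases in $v$ for $x<x_0$ and increases for $x>x_0$, because $s\coth s$ is increasing. The integral in (14), divided by $\sinh(vx_0)$, is therefore strictly decreasing in $v>0$. Its limit as $v\downarrow0$ is a negative multiple of
$$\partial_v^2\mathcal L_\kappa(0)=\sigma_D^2-\sigma_D\,\mathbb E\big[|D|M;\ M^2>\kappa\big].\tag{15}$$

If (15) is nonnegative, $\mathcal L_\kappa$ increases strictly for $v>0$, and $0$ is the unique minimizer. If (15) is negative, $0$ is not a minimizer. Since a minimizer exists, (14) then has a positive zero, which is unique by monotonicity.

Finally, the left side of (3) is continuous in $\kappa$ and decreases strictly to zero. At $\kappa=0$ it equals $\sigma_D^2/2+\sigma_S\sigma_D/\pi$. This exceeds $\sigma_D^2=2(1-\rho)$ exactly when $\lambda>\pi/2$, that is, when $\rho>\rho^\star$. So (15) changes sign at the unique solution of (3). ∎

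## Appendix D. Proof of Theorem 4

### A. A finite sufficient condition

**Lemma 6.** Let $\mathbf X$ have a law in $\mathbb G(N,\varepsilon)$, and let $\kappa\ge0$ and $b\ge3$. Set $\delta=0$ if $\kappa\ge b^2$, and $\delta=\mathbb P(\sqrt\varepsilon\,|G|\le b)^{N-1}$ otherwise. Suppose that some $p$ satisfies
$$\mathrm e^{-(b-1)^2/2}+\delta\le p\le\tfrac14,\qquad 8\mathrm e\,p\ln(1/p)\le\sqrt\varepsilon.$$
Then $0$ minimizes $\mathcal L_\kappa$.

*Proof.* Write $\mathbf X=\mathbf X'+\sqrt\varepsilon\,\mathbf G$, where $\mathbf G$ is a standard Gaussian vector independent of $\mathbf X'$. For a given $\mathbf a$, put
$$\mathbf W=\mathbf X-\mathbf a,\qquad \Theta_i=\max\{\sqrt\kappa,\ \max_{j\ne i}|W_j|\},\qquad A_i=\{|W_i|>\Theta_i\}.$$
Conditioning on $\mathbf X'$ and applying Anderson's inequality to each coordinate gives
$$\mathbb P(\Theta_i<b)\le\delta\quad\text{for all }i\text{ and }\mathbf a.\tag{16}$$

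*Step 1: $\mathcal L_\kappa$ is convex on $[-1,1]^N$.* For $\mathbf a$ in this cube, $\mathbb P(A_i)\le\mathbb P(|X_i|>b-1)+\delta\le p$.

Let $\mathcal F(\mathbf a)=\mathbb E(\max_iW_i^2-\kappa)^+$, and let $H$ be its Hessian. The Hessian of $\mathcal L_\kappa$ is $2I-H$. We have $\partial_i\mathcal F=-\mathbb E\,h_i(\mathbf W)$, where
$$h_i(\mathbf w)=2w_i\,\mathbb I\big(|w_i|>\max\{\sqrt\kappa,\max_{j\ne i}|w_j|\}\big).$$
Let $\mathbf d$ satisfy $d_i=1$ and $|d_j|\le1$. Along $\mathbf w+s\mathbf d$, coordinate $i$ moves at least as fast as any other, so $h_i$ is nondecreasing in $s$. Hence $\sum_jH_{ij}d_j\ge0$. Choosing the signs of the $d_j$ gives $\sum_{j\ne i}|H_{ij}|\le H_{ii}$.

Next, differentiate the density of $G_i$ and apply Hölder's inequality with $r=\ln(1/p)>1$:
$$H_{ii}=\frac2{\sqrt\varepsilon}\mathbb E[W_iG_i;A_i]\le\frac2{\sqrt\varepsilon}(1+\sqrt{2r})\sqrt{2r}\;p^{1-1/r}\le\frac{8\mathrm e\,rp}{\sqrt\varepsilon}\le1.$$
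Gershgorin's theorem gives $H\preceq2I$. Since $\mathcal L_\kappa$ is even, $0$ minimizes it on the cube.

*Step 2: arbitrary offsets.* Fix any $\mathbf a$, freeze its events $A_i$, and put $p_i=\mathbb P(A_i)<1$. Define
$$\Lambda(\mathbf a')=\sum_i\mathbb E[(X_i-a_i')^2;A_i^c]+\kappa\sum_ip_i.$$
By (5), $\Lambda\ge\mathcal L_\kappa$, with equality at $\mathbf a$. The function $\Lambda$ is minimized at $\bar a_i=\mathbb E[X_i\mid A_i^c]$. Cauchy–Schwarz applied to $\operatorname{Cov}(X_i,\mathbb I(A_i))$ gives $\bar a_i^2\le p_i/(1-p_i)$.

If every $p_i\le1/2$, then $\bar{\mathbf a}$ lies in the cube, and
$$\mathcal L_\kappa(\mathbf a)\ge\Lambda(\bar{\mathbf a})\ge\mathcal L_\kappa(\bar{\mathbf a})\ge\mathcal L_\kappa(0).$$

Suppose instead that some $p_i>1/2$. The events $A_j$ are disjoint, so
$$\mathcal L_\kappa(\mathbf a)\ge\Lambda(\bar{\mathbf a})=\Lambda(0)-\sum_j(1-p_j)\bar a_j^2\ge\Lambda(0)-1.$$
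At zero offset, the frozen schedule is pointwise no better than the optimal one. Keeping only its excess cost on $A_i$ and using (16) at zero offset gives
$$\Lambda(0)-\mathcal L_\kappa(0)\ge\mathbb E\big[\max\{\kappa,\max_jX_j^2\}-X_i^2;\ A_i\big]\ge b^2(p_i-\delta)-1\ge\tfrac54.$$
Thus $\mathcal L_\kappa(\mathbf a)>\mathcal L_\kappa(0)$. ∎

### B. Upper bounds

For the first assertion of the theorem, let $x=\ln(256/\varepsilon)$ and take $b=1+\sqrt{2x}$, $\kappa=b^2$ and $p=\mathrm e^{-x}$. Lemma 6 applies because $8\mathrm e\,x\mathrm e^{-x}\le16\,\mathrm e^{-x/2}=\sqrt\varepsilon$.

For (a), let $\ell=\ln(1/\varepsilon)$, $\kappa=c$ and $b^2=(1+\eta/2)\ell$. The estimates below hold for $\varepsilon$ small in terms of $\eta$ alone.

If $c\ge b^2$, then $\delta=0$. Otherwise the hypothesis gives $\ln N\ge(1+\eta)\ell/(2\varepsilon)$. The Gaussian tail satisfies
$$\mathbb P(|G|>b/\sqrt\varepsilon)\ge\exp\big(-(1+3\eta/4)\,\ell/(2\varepsilon)\big).$$
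Since $N-1\ge N/2$, it follows that $\delta\le\exp\big(-\tfrac12\mathrm e^{\eta\ell/(8\varepsilon)}\big)\le\varepsilon$.

Also, $\mathrm e^{-(b-1)^2/2}=\varepsilon^{1/2+\eta/4+o(1)}$. Lemma 6 therefore applies with $p=\varepsilon^{1/2+\eta/8}$, and $c\ge\kappa^\star$.

### C. Lower bound

Let $(X_1,X_2)$ be a unit-variance Gaussian pair with correlation $1-\varepsilon$. For $j\ge3$, let $X_j=\sqrt{1-\varepsilon}\,G_0+\sqrt\varepsilon\,G_j$, where $G_0,G_3,\dots,G_N$ are independent standard normals, independent of the pair. This law belongs to $\mathbb G(N,\varepsilon)$.

Put $K=\max\{c,\max_{j\ge3}X_j^2\}$ and $r=\sqrt{(1-\eta)\ell}+2$. With probability at least $1/4$, both $|G_0|\le1$ and $\max_{j\ge3}|G_j|\le\sqrt{2\ln(2N)}$. Under the hypothesis of (b), and for $\varepsilon\le1/2$, this event implies $K\le r^2$.

Apply the offset $\frac12\sigma_Dv\,(-1,1,0,\dots,0)$, where $\sigma_D^2=2\varepsilon$ and $\sigma_S^2=4-2\varepsilon$. As in the proof of Theorem 1(c), the pair faces the independent random cost $K$. By (15) and $M\ge\sigma_S|S|/2$,
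$$\frac{\partial_v^2\mathcal L_c(0)}{\sigma_D^2}=1-\frac{\mathbb E[|D|M;\ M^2>K]}{\sigma_D}\le1-\frac{\sqrt{2/\pi}}4\,\frac{\sigma_S}{\sigma_D}\,\phi\Big(\frac{2r}{\sigma_S}\Big)=1-\varepsilon^{-\eta/2+o(1)}.$$
This is negative for small $\varepsilon$, uniformly in the admissible $N$ and $c$. So $0$ does not minimize $\mathcal L_c$, and Lemma 3 gives $c<\kappa^\star$. ∎
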